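# Identifiability and Estimation of the Copula in Multivariate Count Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Poisson autoregressions of Doukhan, Fokianos, Støve and Tjøstheim, a copula couples exponential waiting times, but only the counts are observed. We prove two identification theorems for this copula, both valid in every dimension. The first concerns copulas whose margins have a product power-law limit at the upper corner, a nonparametric class containing the Clayton and bivariate Gaussian families. Within this class, the count distribution at a *single* intensity vector $\lambda$ determines exactly the restriction of the copula to $\prod_i[e^{-\lambda_i},1]$. The second requires nothing of the copula. The law of a stationary linear or log-linear autoregression determines the *whole* copula if all intensities can be arbitrarily large simultaneously. For nonnegative coefficient matrices, this holds precisely when no intensity is constant. In these settings, and given a suitable estimator of the mean parameters, we construct a strongly consistent estimator of the identified part of the copula. It is $\sqrt n$-asymptotically normal in smooth identifiable families. For the linear model with a fixed starting value, no nonparametric estimator attains a uniform polynomial rate.

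**Keywords:** copula, count time series, harmonic renewal measure, identifiability, minimum distance, support theorem, Wald's identity.

## 1 Introduction

Vectors of counts observed over time arise in epidemiology, finance and insurance. Their conditional means can be estimated by quasi-likelihood. Joint forecasts also require the contemporaneous dependence, and the literature models it by copulas in two ways.

The first approach applies a copula directly to the discrete margins. A count distribution then determines the copula only on a grid; see Genest and Nešlehová (2007). Inference is possible under parametric restrictions (Debaly and Truquet, 2021; Nasri and Rémillard, 2023), or when continuous covariates move the grid (Yang, Frees and Zhang, 2020).

The second approach is due to Doukhan, Fokianos, Støve and Tjøstheim (2017), henceforth DFST, who place the copula on the waiting times of Poisson processes. Their stability conditions were sharpened by Debaly and Truquet (2019), and their construction underlies the network models of Armillotta and Fokianos (2021). See Fokianos (2021) for a review.

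This construction is motivated by the uniqueness of the copula of a continuous random vector. However, the waiting times are latent, so that uniqueness does not prevent two copulas from producing the same counts. DFST proposed a heuristic estimator based on local Gaussian correlation and left its theory open. We know of no subsequent identification or consistency theorem for this copula. Our contributions are the following.

1. Under a condition on the upper corner of each margin, one count distribution determines the copula on a full box (Theorem 3.1). Neither dynamics nor covariates are needed, in contrast with the first approach.
2. When the intensities are jointly unbounded, the law of the series determines every copula completely, including singular and tail-dependent ones (Theorems 3.2 and 3.3).
3. In both settings, a consistent estimator of the mean parameters yields a consistent estimator of the identified part of the copula. Under further smoothness and first-step conditions we obtain $\sqrt n$ inference for parametric families (Theorems 4.1 and 4.2). For the linear model we also give a logarithmic nonparametric lower bound (Theorem 4.3).

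The probability of observing no events equals $C(e^{-\lambda_1},\dots,e^{-\lambda_p})$, which gives only one value of $C$ per intensity. In the linear model the intensities are bounded away from zero and may lie on a lattice. All other information comes through convolution powers of the waiting-time law, so identification is a nonlinear inverse problem. Different problems of this type are studied by Kwaśnicki (2019) and Larsen (2024).

Our proofs borrow several classical ideas. These are harmonic renewal measures (Greenwood, Omey and Teugels, 1982), the identity of Wald (1944), and local support theorems for Radon transforms (Strichartz, 1982; Boman and Quinto, 1987), together with the Gaussian localization of analytic microlocal analysis.

Section 2 describes the models. Section 3 treats identification and Section 4 inference. Section 5 gives examples. A discussion follows, and the proofs are collected in the Appendix.

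## 2 Model Assumptions

Let $p\ge2$. Inequalities between vectors are componentwise, $|x|$ is the $\ell^1$ norm, $\|x\|$ is the Euclidean norm, and $\mathbb N=\{0,1,\dots\}$.

Given $U$ with copula $C$, let $\mu$ be the law of $X=(-\log U_1,\dots,-\log U_p)$. Write $\mu_I$ for its margin on $I\subset\{1,\dots,p\}$. Take independent copies $X_l=(X_{1,l},\dots,X_{p,l})$ of $X$ and put
$$S_{i,k}=\sum_{l\le k}X_{i,l},\qquad N_i(\lambda_i)=\max\{k\ge0:S_{i,k}\le\lambda_i\}.$$
For $\lambda\in(0,\infty)^p$, the vector $N(\lambda)$ has Poisson margins. Its law is described by
$$P_C(k;\lambda)=\mathrm P\{N(\lambda)\ge k\}=\mathrm P\{S_{i,k_i}\le\lambda_i,\ i=1,\dots,p\},\qquad k\in\mathbb N^p.\tag{1}$$

With independent copies $N_t$ of $N$, the linear and log-linear models are
$$Y_t=N_t(\lambda_t),\qquad \lambda_t=d+A\lambda_{t-1}+BY_{t-1},\tag{2}$$
$$Y_t=N_t(\lambda_t),\qquad \nu_t\equiv\log\lambda_t=d+A\nu_{t-1}+B\log(Y_{t-1}+\mathbf 1).\tag{3}$$
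In (2), the entries of $d$ are positive and those of $A,B$ are nonnegative. Put $\theta=(d,A,B)$ and $\mathcal F_t=\sigma(Y_s:s\le t)$, and let $\rho(\cdot)$ denote the spectral radius.

**Assumption (S).** We have $\rho(A)<1$. The process $(Y_t,\lambda_t)_{t\in\mathbb Z}$ is a stationary ergodic solution of (2) or (3), with $\mathrm E|Y_t|<\infty$ and $N_t$ independent of $\mathcal F_{t-1}$.

Such a solution exists for every copula if $\rho(A+B)<1$ in (2), or if $\rho\big((|a_{ij}|+|b_{ij}|)_{ij}\big)<1$ in (3) (Debaly and Truquet, 2019). Under (S), iterating the recursion shows that $\lambda_t$ is $\mathcal F_{t-1}$-measurable. Therefore
$$\lambda_t=\mathrm E[Y_t\mid\mathcal F_{t-1}],\qquad \mathrm P(Y_t\ge k\mid\mathcal F_{t-1})=P_C(k;\lambda_t).\tag{4}$$
Let $\Lambda$ be the support of $\lambda_t$ in $(0,\infty)^p$. Since (1) is continuous in $\lambda$, the law of $\{Y_t\}$ determines $\Lambda$ and all $P_C(\cdot\,;\lambda)$ with $\lambda\in\Lambda$.

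Define the *visible regions*
$$V(\lambda)=\prod_{i=1}^p[e^{-\lambda_i},1],\qquad V=\bigcup_{\lambda\in\Lambda}V(\lambda).$$
By inclusion–exclusion,
$$C=C'\text{ on }V(\lambda)\iff \mu_I=\mu'_I\text{ on }\prod_{i\in I}[0,\lambda_i]\text{ for every }I.\tag{5}$$
Only these restrictions enter (1). Thus the conditional laws (4) depend on $C$ only through its values on $V$.

## 3 Identifiability

### 3.1 A single intensity

**Definition 3.1.** The law of a random vector $X\in\mathbb R_+^q$ is *regular at the origin* if it charges every cube $[0,\delta]^q$ and there is $\kappa\in(0,\infty)^q$ with the following property. As $\delta\downarrow0$, the conditional law of $X/\delta$ given $X\in[0,\delta]^q$ converges in total variation to the law with density $\prod_j\kappa_jx_j^{\kappa_j-1}$ on $[0,1]^q$. A copula is *regular* if every $\mu_I$ is regular at the origin.

It suffices that each margin of $C$ have, near $(1,\dots,1)$, a density which is continuous and positive at that point. For $p=2$, a regular copula is unrestricted outside an arbitrarily small neighbourhood of $(1,1)$.

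**Theorem 3.1.** Let $C,C'$ be regular copulas and let $\lambda\in(0,\infty)^p$. Then
$$P_C(\cdot\,;\lambda)=P_{C'}(\cdot\,;\lambda)\iff C=C'\text{ on }V(\lambda).$$
In that case $\|C-C'\|_\infty\le\exp(-\min_i\lambda_i)$.

The exponents $\kappa$ are not assumed known or equal for the two copulas. Regularity cannot simply be omitted; see Section 5.2.

### 3.2 Linear and log-linear models

When the intensities can be large, regularity is unnecessary. Consider the condition
$$\sup_{\lambda\in\Lambda}\ \min_i\lambda_i=\infty.\tag{U}$$

**Theorem 3.2.** Let $\Lambda$ be any subset of $(0,\infty)^p$ satisfying (U), and let $C,C'$ be arbitrary copulas. If $P_C(\cdot\,;\lambda)=P_{C'}(\cdot\,;\lambda)$ for all $\lambda\in\Lambda$, then $C=C'$.

The set $\Lambda$ may be an arbitrarily sparse sequence. For the autoregressions, (U) is easy to check.

**Proposition 3.1.** Assume (S).

1. If $A,B$ have nonnegative entries, then in either model and for every copula, (U) holds if and only if $(I_p-A)^{-1}B$ has no zero row. Equivalently, no component of $\lambda_t$ is constant.
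2. In model (3) with arbitrary signs, (U) holds if $C$ has a positive density and $Bv$ has positive entries for some $v\ge0$.

Combining (4) with Theorems 3.1 and 3.2 gives the following result.

**Theorem 3.3.** Suppose that two models satisfying (S), with copulas $C,C'$ and possibly different mean parameters, give the same law to $\{Y_t\}$.

1. If (U) holds, then $C=C'$.
2. If $C$ and $C'$ are regular, then $C=C'$ on $V$.

In particular, every copula is identified in the stationary linear model with positive coefficients, as specified by DFST. The second statement also covers bounded intensities and independent observations.

**Remark 3.1.** If (U) fails, then $V$ misses some cube $(0,\delta)^p$. Consider the density $1+\prod_if(u_i)$, where $f\ne0$ is supported in $(0,\delta)$, $|f|\le1$ and $\int f=0$. Its copula agrees with the independence copula on $V$. Hence (U) is also necessary for the conclusion of Theorem 3.2.

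## 4 Minimum Distance Inference

Suppose that $Y_1,\dots,Y_n$ are observed, with true values $\theta_0$ and $C_0$. Let $\hat\theta$ be an estimator obeying the sign constraints of the model, such as the quasi-maximum likelihood estimator (QMLE) of DFST. Compute $\hat\lambda_t$ from the recursion at $\hat\theta$, with fixed starting values.

Following the exponential weighting idea of Bierens (1990), define for $k,v\in\mathbb N^p$
$$R_n(C)_{k,v}=\frac1n\sum_{t=1}^ne^{-v\cdot\hat\lambda_t}\big[1\{Y_t\ge k\}-P_C(k;\hat\lambda_t)\big].\tag{6}$$
Regard $R_n(C)$ as an element of the Hilbert space $\mathbb H$ with norm $\|R\|_{\mathbb H}^2=\sum_{k,v}2^{-|k|-|v|}R_{k,v}^2$.

Let $\mathcal C$ be a nonempty set of copulas, closed in the uniform norm and hence compact. It may be the set of all copulas. Let $\hat C_n$ be a measurable minimizer of $\|R_n(C)\|_{\mathbb H}$ over $\mathcal C$.

**Theorem 4.1.** Assume (S) and $\hat\theta\to\theta_0$ almost surely. Then the following hold almost surely.

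1. If (U) holds and $C_0\in\mathcal C$, then $\|\hat C_n-C_0\|_\infty\to0$.
2. If all members of $\mathcal C$ are regular and $C_0\in\mathcal C$, then $\sup_V|\hat C_n-C_0|\to0$.
3. If (U) holds, then $\min_{\mathcal C}\|R_n\|_{\mathbb H}$ converges, and its limit is zero if and only if $C_0\in\mathcal C$.

The third statement gives consistent selection among finitely many closed families, exactly one of which contains $C_0$.

For $\sqrt n$ inference we need an infinitesimal form of identification. The derivative of (1) along a path of copulas with score $g$ is
$$\dot P_g(k;\lambda)=\sum_{l\le\max_ik_i}\mathrm E\big[g(X_l)1\{N(\lambda)\ge k\}\big].$$

**Lemma 4.1.** Let $g\in L^2(\mu)$ have conditional mean zero given each single coordinate.

1. If $\dot P_g(\cdot\,;\lambda)=0$ for all $\lambda$ in a set satisfying (U), then $g=0$.
2. If $C$ is regular and $\dot P_g(\cdot\,;\lambda)=0$ for one $\lambda$, then $\mathrm E[g(X)1\{U\le u\}]=0$ for all $u\in V(\lambda)$.

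Now let $\mathcal C=\{C_\vartheta:\vartheta\in\Xi\}$ be continuously parametrized by a compact Euclidean set, with true value $\vartheta_0$ in its interior. Write $\hat C_n=C_{\hat\vartheta}$. We use three conditions.

- **(P1)** The family is differentiable in quadratic mean at $\vartheta_0$. Equality $C_\vartheta=C_0$ on $V$ implies $\vartheta=\vartheta_0$. For no $a\ne0$ does $a\cdot\partial_\vartheta C_{\vartheta_0}$ vanish on $V$.
- **(P2)** For each $I$, the first partial derivatives in $u$ of the $I$-margin of $C_\vartheta$ exist and are continuous on $\Xi\times(0,1)^I$.
- **(P3)** The estimator $\hat\theta$ is strongly consistent and $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{t\le n}\xi_t+o_P(1)$, where $\xi_t=\xi(Y_t,Y_{t-1},\dots)$ is a square integrable martingale difference.

Condition (P1) involves the copula family and the region $V$, but not the count probabilities. Condition (P3) is the usual QMLE expansion, with $\xi_t=\mathbf H^{-1}s_t$ in the notation of DFST.

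Let $h_t\in\mathbb H$ be the summand in (6) evaluated at $\lambda_t$ and $C_0$. Define linear maps into $\mathbb H$ by
$$\Gamma_{k,v}=\mathrm E\Big[e^{-v\cdot\lambda_t}\frac{\partial P_{C_\vartheta}(k;\lambda_t)}{\partial\vartheta^T}\Big],\qquad (\Gamma_1)_{k,v}=\mathrm E\Big[e^{-v\cdot\lambda_t}\frac{\partial P_{C_0}(k;\lambda_t(\theta))}{\partial\theta^T}\Big],$$
with derivatives taken at the true values.

**Theorem 4.2.** Assume (S) and (P1)–(P3). Suppose that either (U) holds or all $C_\vartheta$ are regular. Then $\Gamma^*\Gamma$ is nonsingular, $\hat\vartheta$ is strongly consistent, and
$$\sqrt n(\hat\vartheta-\vartheta_0)\xrightarrow{d}\mathcal N\Big(0,\ \mathrm{Var}\big[(\Gamma^*\Gamma)^{-1}\Gamma^*(h_t-\Gamma_1\xi_t)\big]\Big).$$

The nonparametric problem is much harder, even on the region that is visible at every time.

**Theorem 4.3.** Consider (2) with known $\theta$, $\rho(A+B)<1$, and a fixed initial intensity that is at least $d$. There is $c>0$ such that, for any estimators $\tilde C_n$,
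$$\liminf_{n\to\infty}\ \sup_{C\text{ regular}}\mathrm P_C\Big\{\sup_{V(d)}|\tilde C_n-C|\ge\frac c{(\log n)^2}\Big\}\ge\frac12.$$

## 5 Examples

### 5.1 Clayton and Gaussian copulas

Every margin of a Clayton copula with positive parameter has a density that is continuous and positive at the upper corner. These copulas are therefore regular in every dimension.

Consider a Gaussian copula with nonsingular correlation matrix $\Sigma$, and suppose that $\kappa=\Sigma^{-1}\mathbf 1$ has positive entries. Write $U_i=\Phi(Z_i)$ and $z=\Phi^{-1}(e^{-\delta})$. The event $X\in[0,\delta]^p$ is $Z\ge z\mathbf 1$. Given this event, $W=z(Z-z\mathbf 1)$ has density proportional to
$$\exp\{-\kappa\cdot w-w^T\Sigma^{-1}w/(2z^2)\},\qquad w\ge0.$$
The $i$th coordinate of $X/\delta$ is $\log\Phi(z+W_i/z)/\log\Phi(z)$. By Mills' ratio, this function of $W_i$ converges locally in $C^1$ to $e^{-W_i}$. Scheffé's lemma now gives the convergence in Definition 3.1. Applying this to each margin shows that all nonsingular bivariate or exchangeable Gaussian copulas are regular.

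On compact parameter intervals, these one-parameter families are smooth, have finite nonzero Fisher information, and satisfy (P2). Both $C_\vartheta$ and $\partial_\vartheta C_\vartheta$ are real analytic on the open cube. Since $V$ has interior points, (P1) follows.

Proposition 3.1 gives (U) in all four simulation specifications of DFST. At the mean counts of their transaction data, $\lambda=(5.115,\,4.470)$, a single count distribution already determines a regular copula to within $0.012$ on the whole square.

### 5.2 Failure without regularity

Take $p=2$ and $\lambda=(s,s)$ with $s<\log2$. Give $\mu$ a small constant density on $(s/2,s]^2$ and no other mass in $[0,s]^2$. The remaining marginal mass below $s$ can be paired with values above $s$, because $1-e^{-s}<e^{-s}$.

Then $P_C(k;\lambda)=0$ when $k_1,k_2\ge2$. For all other $k$, the mass in the small square enters (1) only through its two margins. Rearranging that mass while preserving its margins changes $C$ on $V(\lambda)$ and leaves the count distribution unchanged.

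## 6 Discussion

Placing the copula on waiting times does resolve the identification problem, under regularity or under (U). The reason is that one copula acts repeatedly within each observation, so that the probabilities of large counts reveal its Laplace transform.

Several questions remain open. Upper tail-dependent copulas, such as the Gumbel and Student copulas, are covered by Theorem 3.2 but not by Theorem 3.1. We have no upper rate to accompany Theorem 4.3. Finally, the weights in (6) were chosen for simplicity, and we do not claim that $\hat\vartheta$ is efficient.

## Appendix

### A-1 Preliminaries

Write points of $\mathbb R_+^q$ as $(x,y)$, with $x\in\mathbb R_+$ and $y\in\mathbb R_+^{q-1}$. Fix a box $Q=[0,s]\times[0,\tau]$, where $s>0$ and $\tau\in(0,\infty)^{q-1}$. For a finite signed measure $\sigma$ on $\mathbb R_+^q$, let $\hat\sigma$ be its Laplace transform and put
$$[\sigma]_s=\sigma([0,s]\times\cdot\,).$$
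For $q=1$ this is a number. The restriction of a convolution to $Q$ depends only on the restrictions of its factors to $Q$. Throughout, $\alpha\to\infty$, and $K$ denotes constants independent of $\alpha$.

Call $\sigma$ *admissible* if each one-dimensional margin of its variation $|\sigma|$ has a square integrable density. This property is preserved by restriction, by convolution with finite measures, and by $[\cdot]_s$. For admissible $\sigma$, $w_0>0$ and $\operatorname{Re}b\ge0$,
$$\int_{x\le s}e^{-\alpha b\cdot y}d\sigma=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}w=w_0}\hat\sigma(\alpha w,\alpha b)\,e^{\alpha sw}\frac{dw}w,\tag{A-1}$$
$$\int_{\operatorname{Re}w=w_0}|\hat\sigma(\alpha w,\alpha b)|\frac{|dw|}{|w|}\le K\exp\Big\{-\alpha\inf_{\operatorname{supp}\sigma}(w_0x+\operatorname{Re}b\cdot y)\Big\}.\tag{A-2}$$
The bound follows from the Cauchy–Schwarz inequality and Plancherel's theorem. It justifies the Laplace inversion formula (A-1).

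**Lemma A-1.** Let $\mu$ be regular at the origin, with Laplace transform $\varphi$.

1. For every $\varepsilon>0$, $\varphi(\alpha z)/\varphi(\alpha\mathbf 1)\to\prod_jz_j^{-\kappa_j}$ uniformly on $\{\operatorname{Re}z\ge\varepsilon\mathbf 1\}$. Moreover, $\varphi(\alpha\mathbf 1)\ge\alpha^{-K}$ for large $\alpha$.
2. Put $r(w,b)=\varphi(\alpha w,\alpha b)/\varphi(\alpha,\alpha b)$. There is $c\in(0,1)$ such that $w=1$ is the only zero of $1-w^{-\kappa_1}$ in $\operatorname{Re}w\ge c$, and
$$r(w,b)\to w^{-\kappa_1},\qquad\frac{1-r(w,b)}{1-w^{-\kappa_1}}\to1,\qquad\beta(b):=-\partial_wr(1,b)\to\kappa_1.$$
The limits are uniform for $\operatorname{Re}w\ge c$ and $b$ in compact subsets of $\{\operatorname{Re}b_j>0\text{ for all }j\}$.

*Proof.* Put $F(\delta)=\mu([0,\delta]^q)$. Regularity gives $F(M\delta)/F(\delta)\to M^{|\kappa|}$ as $\delta\downarrow0$. Hence $F(2\delta)\le KF(\delta)$ for all $\delta>0$. Iteration gives $F(M\delta)\le KM^KF(\delta)$ for $M\ge1$, and a polynomial lower bound on $F$ near zero.

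The law of $\alpha X$, divided by $F(1/\alpha)$, converges in total variation on every cube to $\prod_j\kappa_jx_j^{\kappa_j-1}dx$. Its mass on $[0,M]^q$ is at most $KM^K$. The convergence therefore holds on all of $\mathbb R_+^q$ after weighting by $e^{-\varepsilon|x|}$. This proves the first statement, and hence the limits of $r$ and $\beta$.

The zeros of $1-w^{-\kappa_1}$ in the right half-plane are simple, finite in number, and on the unit circle. So $c$ exists. In $\operatorname{Re}w\ge c$, this function is bounded away from zero outside a small disc around $1$, which gives the middle limit there. Inside the disc the quotient is holomorphic, since $r(1,b)=1$, and the maximum principle applies. ∎

The next lemma combines a classical fact about Laplace transforms with the moment argument for Radon support theorems.

**Lemma A-2.** Let $\mathcal U\subset\mathbb R^{q-1}$ be open. Let $h_u(x,y)$ be either $x+u\cdot y$, with $\mathcal U\subset(0,\infty)^{q-1}$, or $x+\varepsilon|y|+L\|y-u\|^2$, with $\varepsilon,L>0$. Suppose that a finite signed measure $\sigma$ satisfies $\int e^{-\alpha h_u}d\sigma=O(e^{-a\alpha})$ for every $u\in\mathcal U$. Then $\sigma$ vanishes on $\{h_u<a\}$ for every $u\in\mathcal U$. For $q=1$, read $h_u=x$.

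*Proof.* The function $z\mapsto\int_{h_u<a}e^{z(a-h_u)}d\sigma$ is entire and of exponential type. It is bounded on the closed left half-plane and on the positive real axis. By the Phragmén–Lindelöf principle in the two remaining quadrants it is bounded, hence constant. It tends to zero as $z\to-\infty$. Thus the image of $\sigma$ under $h_u$ vanishes on $[0,a)$.

Let $\mathcal D$ be the set of smooth functions on $\mathbb R$ vanishing on a neighbourhood of $[a,\infty)$. We have shown that
$$\int\pi(y)f(h_u)\,d\sigma=0\qquad(f\in\mathcal D,\ u\in\mathcal U)$$
for $\pi=1$. Differentiation in $u_j$ replaces $f$ by $f'$ and multiplies $\pi$ by a nonconstant affine function of $y_j$. Every member of $\mathcal D$ is the derivative of another. By induction on the degree, the identity holds for all polynomials $\pi$. The Stone–Weierstrass theorem on $\{h_u<a\}$ finishes the proof. ∎

### A-2 Proof of Theorem 3.1

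We first prove uniqueness near the origin and then propagate it through the box.

**Lemma A-3.** Let $q\ge2$, and let $\mu,\mu'$ be admissible probability laws, regular at the origin. If $[\mu^{*n}]_s=[\mu'^{*n}]_s$ on $[0,\tau]$ for all $n\ge1$, then $\mu=\mu'$ near the origin.

*Proof.* Let $\varphi,\psi$ be the two Laplace transforms, and take $c$ in Lemma A-1 to work for both. Fix a real vector $b$ with positive entries. By hypothesis,
$$H(z)=\sum_{n\ge1}\frac{z^n}n\int_Qe^{-\alpha b\cdot y}d\mu^{*n}$$
is the same function for $\mu$ and $\mu'$. We show that its leading behaviour at $z=1/\varphi(\alpha,\alpha b)$ does not depend on $\mu$.

If $Q$ is replaced by $\{x\le s\}$, then by (A-1) the series at this $z$ equals
$$-\frac1{2\pi\mathrm i}\int_{\operatorname{Re}w=2}\log\{1-r(w,b)\}\,e^{\alpha sw}\frac{dw}w.\tag{A-3}$$
With $1/w$ in place of $r$, this expression is
$$\mathcal E(\alpha s)=\sum_{n\ge1}\frac{(\alpha s)^n}{n\,n!}\ge\frac{e^{\alpha s}-1-\alpha s}{\alpha s}.$$

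By Lemma A-1, the difference $\log(1-r)-\log(1-1/w)$ extends holomorphically to $\operatorname{Re}w\ge c$. It is uniformly bounded there, and it is $O(|r|+1/|w|)$ for $|w|\ge2$. Move its contour to $\operatorname{Re}w=c$. Using (A-2) and the polynomial lower bound on $\varphi$, we find that (A-3) equals $\mathcal E(\alpha s)+O(\alpha^Ke^{c\alpha s})$.

To return to $Q$, choose $w_1$ so large that $w_1^{-\kappa_1}2^{|\kappa|}<1$ for both laws. Require $b_j>2w_1s/\tau_j$ for all $j$. On $\{x\le s\}\setminus Q$ we then have $e^{-\alpha b\cdot y}\le e^{-\alpha w_1x-\alpha b\cdot y/2}$. This set therefore contributes at most
$$\sum_{n\ge1}\Big[\frac{\varphi(\alpha w_1,\alpha b/2)}{\varphi(\alpha,\alpha b)}\Big]^n=O(1).$$

With $\eta=(1-c)s/2$, both $H(1/\varphi(\alpha,\alpha b))$ and $H(1/\psi(\alpha,\alpha b))$ are thus $\mathcal E(\alpha s)\{1+O(e^{-\eta\alpha})\}$. Since $H(z)/z$ is nondecreasing, $z_1/z_2\le H(z_1)/H(z_2)$ whenever $z_1\ge z_2>0$. Consequently
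$$\varphi(\alpha,\alpha b)-\psi(\alpha,\alpha b)=O(e^{-\eta\alpha})$$
for every $b$ in an open set. Apply Lemma A-2. ∎

**Lemma A-4.** Let $q\ge1$, let $\mu$ be regular at the origin, and let $\sigma$ be admissible and concentrated on $Q$. Let $\chi\in\{0,1\}$, and assume $0\notin\operatorname{supp}\sigma$ if $\chi=1$. Put
$$\omega_n=\int_0^1\sigma*(\mu-v\chi\sigma)^{*n}\,dv.$$
If $[\omega_n]_s$ vanishes on $[0,\tau]$ for all $n\ge0$, then $\sigma=0$.

For $\chi=0$ we have $\omega_n=\sigma*\mu^{*n}$. For $\chi=1$ we have $(n+1)\omega_n=\mu^{*(n+1)}-(\mu-\sigma)^{*(n+1)}$.

*Proof.* Suppose $\sigma\ne0$. Its variation charges no face of $Q$, so we can choose $\varepsilon>0$ such that
$$m:=\min_{\operatorname{supp}\sigma}(x+\varepsilon|y|)<s.$$
Put $\eta=(1-c)(s-m)$ if $\chi=0$, and $\eta=\min\{(1-c)(s-m),\,m/3\}$ if $\chi=1$. In both cases $\eta>0$ and $m+\eta<s$.

Choose $(x^0,y^0)\in\operatorname{supp}\sigma$ with $x^0+\varepsilon|y^0|<m+\eta$ and $y_j^0<\tau_j$ for all $j$. Choose $\delta>0$ and a neighbourhood $\mathcal U$ of $y^0$ on which $u\le\tau-\delta\mathbf 1$.

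*Step 1: recovering the transform from $O(\alpha)$ convolution powers.* Define
$$J_n(b)=\varphi(\alpha,\alpha b)^{-n}\int_{x\le s}e^{-\alpha b\cdot y}d\omega_n.$$
Fix $\varrho\in(2^{-\kappa_1},1)$ and $D$ with $e^{2s}\varrho^D\le1$. We claim that, uniformly for $b=\varepsilon\mathbf 1+\mathrm i\xi$ with real $\xi$ in any fixed bounded set,
$$\hat\sigma(\alpha,\alpha b)=e^{-\alpha s}\beta(b)\sum_{n\le D\alpha}J_n(b)+O(e^{-\alpha(m+\eta)}).\tag{A-4}$$
It is essential that $D$ does not depend on the bounded set.

Put $r_\sigma=\chi\hat\sigma(\alpha w,\alpha b)/\varphi(\alpha,\alpha b)$. By (A-1),
$$J_n(b)=\int_0^1\frac1{2\pi\mathrm i}\int_{\operatorname{Re}w=w_0}\hat\sigma(\alpha w,\alpha b)\,(r-vr_\sigma)^ne^{\alpha sw}\frac{dw}w\,dv.$$
If $\chi=1$, then $m>0$ and $r_\sigma=O(\alpha^Ke^{-\alpha m})$ on $\operatorname{Re}w\ge1$. In both cases $|r-vr_\sigma|\le\varrho$ on $\operatorname{Re}w=2$ for large $\alpha$. Hence $\sum_{n>D\alpha}|J_n|=O(1)$.

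If $\chi=1$, take $w_0=1+m/(2s)$. On this line $|r|+|r_\sigma|$ is eventually bounded by a constant less than one. By (A-2), deleting $r_\sigma$ changes $\sum_{n\ge0}J_n$ by
$$O(\alpha^Ke^{\alpha sw_0-2\alpha m})=O(\alpha^Ke^{\alpha(s-3m/2)}).$$

With $r_\sigma$ deleted, the geometric series sums to $1/(1-r)$. Move the contour to $\operatorname{Re}w=c$. By Lemma A-1 the only pole crossed is $w=1$, and its residue is $\hat\sigma(\alpha,\alpha b)e^{\alpha s}/\beta(b)$. Since $cx+\varepsilon|y|\ge cm$ on $\operatorname{supp}\sigma$, the remaining integral is $O(e^{\alpha c(s-m)})$. Multiplying the three errors by $e^{-\alpha s}$ gives (A-4).

If $q=1$, all $J_n$ vanish, and Lemma A-2 gives a contradiction. Assume from now on that $q\ge2$.

*Step 2: localizing in $y$.* Choose $L$ so large that
$$D\log\{3(1+4L\delta/\varepsilon)^{|\kappa|}\}-L\delta^2<-s.\tag{A-5}$$
Put $M=2L\delta$ and $h_u=x+\varepsilon|y|+L\|y-u\|^2$. For $u\in\mathcal U$, the Gaussian Fourier integral gives
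$$\int e^{-\alpha h_u}d\sigma=\Big(\frac\alpha{4\pi L}\Big)^{(q-1)/2}\int_{\mathbb R^{q-1}}\hat\sigma(\alpha,\alpha b)\,e^{\mathrm i\alpha\xi\cdot u-\alpha\xi\cdot\xi/(4L)}d\xi.$$
The complement of the cube $[-M,M]^{q-1}$ contributes $O(e^{-\alpha L\delta^2})$. On the cube, substitute (A-4). Its remainder contributes $O(e^{-\alpha(m+\eta)})$. Apart from the Gaussian normalizing factor, its main term contributes
$$e^{-\alpha s}\sum_{n\le D\alpha}\int e^{-\alpha\varepsilon|y|}G_n(y)\,[\omega_n]_s(dy),\tag{A-6}$$
where
$$G_n(y)=\int_{[-M,M]^{q-1}}\beta(b)\,\varphi(\alpha,\alpha b)^{-n}e^{\mathrm i\alpha\xi\cdot(u-y)-\alpha\xi\cdot\xi/(4L)}d\xi.$$

By hypothesis, only points with some $y_j>\tau_j$ matter in (A-6). For such a point, replace the path $[-M,M]$ of $\xi_j$ by the other three sides of the rectangle with vertices $\pm M$ and $\pm M-\mathrm iM$. Throughout the rectangle, each coordinate of $b$ has real part at least $\varepsilon$ and modulus at most $\varepsilon+2M$. By Lemma A-1, the integrand is holomorphic there for large $\alpha$.

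At $\xi_j=a-\mathrm iv$, the exponential has modulus at most
$$\exp\big\{\alpha\big[-v\delta+(v^2-a^2)/(4L)\big]\big\}.$$
This is at most $e^{-\alpha L\delta^2}$ on all three sides. Lemma A-1 therefore gives
$$|G_n(y)|\le Ke^{-\alpha L\delta^2}\Big[\frac{3(1+2M/\varepsilon)^{|\kappa|}}{2\varphi(\alpha,\alpha\varepsilon\mathbf 1)}\Big]^n.$$
On the other hand,
$$e^{-\alpha s}\int_{x\le s}e^{-\alpha\varepsilon|y|}d|\omega_n|\le\int e^{-\alpha(x+\varepsilon|y|)}d|\omega_n|\le K\{2\varphi(\alpha,\alpha\varepsilon\mathbf 1)\}^n.$$
For $\chi=1$, the last inequality uses $e^{-\alpha m}=o(\varphi(\alpha,\alpha\varepsilon\mathbf 1))$.

By (A-5), expression (A-6) is $O(e^{-\alpha s})$, even after multiplication by the normalizing factor. Thus $\int e^{-\alpha h_u}d\sigma=O(e^{-\alpha(m+\eta)})$ for every $u\in\mathcal U$. By Lemma A-2, $\sigma$ vanishes on the relatively open set $\{h_{y^0}<m+\eta\}$. This set contains $(x^0,y^0)$, a contradiction. ∎

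*Completion of the proof.* The implication from right to left follows from (5). For the converse, use induction on $p$, the case $p=1$ being trivial. Subvectors of $N(\lambda)$ are generated by margins of $C$. We may therefore assume that all proper margins of $\mu$ and $\mu'$ agree on their boxes.

Write $\mu_{(i)}=\mu_{\{i,\dots,p\}}$. Given an admissible measure $\sigma_2$ on the coordinates $2,\dots,p$ and integers $n_2,\dots,n_p\ge0$, define
$$\sigma_{i+1}=[\sigma_i*\mu_{(i)}^{*n_i}]_{\lambda_i}\quad(2\le i\le p),\qquad\langle\sigma_2;n_2,\dots,n_p\rangle=\sigma_{p+1}\in\mathbb R.$$
Apply Lemma A-4 with $\chi=0$ to the restrictions of $\sigma_p,\sigma_{p-1},\dots,\sigma_2$ to their boxes, in that order. This shows that
$$\langle\sigma_2;n_2,\dots,n_p\rangle=0\text{ for all }n_2,\dots,n_p\quad\Longrightarrow\quad\sigma_2=0\text{ on }\prod_{i\ge2}[0,\lambda_i].\tag{A-7}$$

Let $n_1\ge1$ and $k_i=n_1+\dots+n_i$. Splitting the sums in (1) at $k_1,\dots,k_p$ and using the induction hypothesis gives
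$$0=P_C(k;\lambda)-P_{C'}(k;\lambda)=\big\langle[\mu^{*n_1}-\mu'^{*n_1}]_{\lambda_1};n_2,\dots,n_p\big\rangle.$$
By (A-7), the hypothesis of Lemma A-3 holds with $Q=[0,\lambda]$. Hence $\sigma=(\mu-\mu')|_Q$ vanishes near the origin. Since $\mu-\sigma=\mu'$ on $Q$, Lemma A-4 with $\chi=1$ gives $\sigma=0$. Now use (5).

Finally, any $u\notin V(\lambda)$ has a coordinate $u_i<e^{-\lambda_i}$, and both $C(u)$ and $C'(u)$ lie in $[0,u_i]$. This gives the uniform bound. ∎

### A-3 Proof of Theorem 3.2

Fix $a\in(0,1/(4p))^p$ and put $\varphi_I=\int\exp(-\sum_{i\in I}a_ix_i)\,d\mu$, with $\varphi_\emptyset=1$. By Jensen's inequality, $\varphi_I\ge1/2$. Write $N=N(\lambda)$ and define
$$I_l=\{i:S_{i,l-1}\le\lambda_i\},\qquad T=1+\min_iN_i,\qquad R_i=S_{i,N_i+1}-\lambda_i,\qquad W=\prod_{l\ge1}\varphi_{I_l}^{-1}.$$
The set $I_l$ is known before step $l$. It also equals $\{i:N_i\ge l-1\}$, so $W$ is a function of $N$. It is the full index set exactly when $l\le T$.

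Let $\mathrm P^*$ be the law under which $X_l$, given its predecessors, has $\mu$-density $\exp(-\sum_{i\in I_l}a_ix_i)/\varphi_{I_l}$. This density is at most $2$. Conditionally on the past, $X_{i,l}$ therefore exceeds $1/4$ with probability at least $1/2$, and exceeds $x$ with probability at most $2e^{-x}$.

It follows that the counts have geometric tails under $\mathrm P^*$. Also, each walk $(S_{i,l})_l$ visits any unit interval at most $8$ times on average. Decomposing according to the last position below $\lambda_i$ gives
$$\mathrm P^*(R_i>x)\le\sum_{j\ge0}16e^{-j-x}\le26e^{-x}.$$
We have $e^{2a\cdot R}\le p^{-1}\sum_ie^{R_i/2}$. Moreover, $\min_i\lambda_i\le\sum_iS_{i,T}$, and every $X_{i,l}$ has conditional mean at most $2$. Hence, for every $\lambda$ and every copula,
$$\mathrm E^*e^{2a\cdot R}\le27,\qquad\mathrm E^*T\ge\frac{\min_i\lambda_i}{2p}.\tag{A-8}$$

The likelihood ratio of $\mathrm P^*$ to $\mathrm P$ at the stopping time $1+\max_iN_i$ is $We^{-a\cdot(\lambda+R)}$. For nonnegative $Z$ determined by that time, we obtain the Wald identity
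$$e^{-a\cdot\lambda}\,\mathrm E[WZ]=\mathrm E^*[e^{a\cdot R}Z].\tag{A-9}$$

By induction on $p$, assume that all proper margins of $C$ and $C'$ agree. Let $\varphi,\psi$ be the full Laplace transforms of $\mu,\mu'$ at $a$. The weight associated with $C'$ is then $W'=W(\varphi/\psi)^T$. For $\lambda\in\Lambda$, equality of the count laws, (A-8), (A-9) and Jensen's inequality give
$$\sqrt{27}\ge e^{-a\cdot\lambda}\mathrm E_{C'}W'=e^{-a\cdot\lambda}\mathrm E_CW'=\mathrm E^*\big[e^{a\cdot R}(\varphi/\psi)^T\big]\ge(\varphi/\psi)^{\mathrm E^*T}.$$
By (U), the exponent is unbounded, so $\varphi\le\psi$. By symmetry, $\varphi=\psi$. The Laplace transforms agree on an open set of $a$, and therefore $\mu=\mu'$. ∎

### A-4 Proof of Proposition 3.1

In the linear model,
$$\lambda_t=(I_p-A)^{-1}d+\sum_{j\ge0}A^jBY_{t-1-j}.$$
The analogous formula holds for $\nu_t$. Suppose that $A,B\ge0$. A zero row of $\sum_jA^jB$ makes one intensity constant, and then (U) fails.

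Suppose there is no zero row. All intensities are bounded below by a constant $\lambda_*>0$. Each site $(i,t)$ has an earlier *parent* site $(i',t')$ such that $\lambda_{i,t}$ is bounded below by a deterministic function of $Y_{i',t'}$ increasing to infinity.

We claim that for each finite set $\mathcal S$ of sites there is a time $t_0$ such that, for every $M$ and some constant $\delta_M>0$,
$$\mathrm P\big(Y_z>M\text{ for all }z\in\mathcal S\mid\mathcal F_{t_0}\big)\ge\delta_M\quad\text{a.s.}$$
This is trivial for the empty set, and it remains true if $t_0$ is decreased. To add a site $z$, choose an ancestor $z'$ of $z$ at a time $t_1\le t_0$. Along the finite line of descent, each count is conditionally Poisson with a mean that is large when its parent's count is large. Thus, for large $M'$,
$$\mathrm P(Y_z\le M\mid\mathcal F_{t_1})\le\delta_M/2\quad\text{on }\{Y_{z'}>M'\}.$$
The claim for $\mathcal S\cup\{z\}$ follows, with time $t_1-1$ and constant $(\delta_M/2)\,\mathrm P\{\mathrm{Poisson}(\lambda_*)>M'\}$. Applying the claim to the parents of $(1,0),\dots,(p,0)$ proves (U).

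For the second statement, a positive density gives every count vector positive conditional probability. Take $Y_{i,t}=\lceil e^{Mv_i}\rceil$ on a fixed event of positive probability on which $\nu_t$ is bounded. There $\nu_{t+1}=MBv+O(1)$. Let $M\to\infty$. ∎

### A-5 Proof of Lemma 4.1

Let $g_I$ be the conditional expectation of $g$ given the coordinates in $I$. For $k$ supported on $I$, we have $\dot P_g=\dot P_{g_I}$. Both statements are proved by induction on $p$.

For the first, we may assume that $g_I=0$ for every proper $I$. Use the notation of Section A-3 and put $G=\sum_{l\le T}g(X_l)$. Inclusion–exclusion gives
$$\sum_{l\le1+\max_ik_i}\mathrm E[g(X_l)1\{N=k\}]=0.$$
For $l>1+\min_ik_i$, the event $\{N=k\}$ involves only a proper subvector of $X_l$, so that term vanishes. Hence $\mathrm E[G\mid N]=0$.

Put $\gamma=\int ge^{-a\cdot x}d\mu\big/\int e^{-a\cdot x}d\mu$. Under $\mathrm P^*$, the variable $G-\gamma T$ is a stopped martingale with second moment at most $2\|g\|_2^2\,\mathrm E^*T$. In particular, (A-9) applies to the positive and negative parts of $G$, and gives $\mathrm E^*[e^{a\cdot R}G]=0$. By (A-8),
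$$|\gamma|\,\mathrm E^*T\le|\gamma|\,\mathrm E^*[e^{a\cdot R}T]=\big|\mathrm E^*[e^{a\cdot R}(G-\gamma T)]\big|\le\big(54\|g\|_2^2\,\mathrm E^*T\big)^{1/2}.$$
Condition (U) forces $\gamma=0$. This holds for an open set of $a$, so $g=0$.

For the second statement, we may assume that each proper $g_I$ vanishes on its box. Take $k_i=n_1+\dots+n_i$ with $n_1\ge1$. For $l>n_1$, the event $\{N\ge k\}$ involves a proper subvector of $X_l$ and confines it to its box. These terms vanish, leaving
$$0=\dot P_g(k;\lambda)=n_1\big\langle[(g\mu)*\mu^{*(n_1-1)}]_{\lambda_1};n_2,\dots,n_p\big\rangle.$$
The measure $g\mu$ is admissible by the conditional Jensen inequality. Now (A-7) and Lemma A-4 with $\chi=0$ show that $g\mu=0$ on $[0,\lambda]$. Inclusion–exclusion completes the proof. ∎

### A-6 Proof of Theorem 4.1

Let $\zeta_t(\theta)$ denote $\lambda_t(\theta)$ in (2) and $\nu_t(\theta)$ in (3), computed from the infinite past. Let $f_t(\theta,C)\in\mathbb H$ be the corresponding summand in (6).

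Near $\theta_0$, the powers of $A$ decay geometrically and uniformly. Thus $\mathrm E\sup_\theta\|\partial_\theta\zeta_t\|<\infty$ on a neighbourhood of $\theta_0$, and the effect of the starting values decays geometrically, almost surely and uniformly there.

The Gamma$(j,1)$ density $\gamma_j$ satisfies $\gamma_j(x)\le1$ and $x\gamma_j(x)\le j$. So the $(k,v)$ entry of $f_t$ is Lipschitz in $\zeta_t$ with constant $1+|k|+|v|$, uniformly in $C$. These constants define an element of $\mathbb H$. Almost surely and uniformly in $C$, therefore,
$$R_n(C)=\frac1n\sum_{t\le n}f_t(\hat\theta,C)+O(n^{-1})=\frac1n\sum_{t\le n}f_t(\theta_0,C)+o(1).\tag{A-10}$$

The probabilities (1) are continuous in $C$, since the boundaries of the events have probability zero. Apply the ergodic theorem in the separable Banach space of continuous maps from $\mathcal C$ to $\mathbb H$. It shows that $R_n$ converges uniformly to the continuous map
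$$R(C)_{k,v}=\mathrm E\big[e^{-v\cdot\lambda_t}\{P_{C_0}(k;\lambda_t)-P_C(k;\lambda_t)\}\big].$$
Polynomials in $(e^{-\lambda_1},\dots,e^{-\lambda_p})$ determine finite signed measures. Hence $R(C)=0$ exactly when $P_C=P_{C_0}$ on $\Lambda$. All three conclusions follow from compactness and Theorems 3.1 and 3.2. ∎

### A-7 Proof of Theorem 4.2

Consistency follows from Theorem 4.1 and (P1).

Differentiability in quadratic mean implies differentiability in total variation, with derivative $g\mu$ for the score vector $g\in L^2(\mu)$. The margins are fixed, so $g$ has conditional mean zero given each coordinate. Also $\partial_\vartheta P_{C_{\vartheta_0}}=\dot P_g$, and
$$|P_{C_\vartheta}(k;\lambda)-P_{C_0}(k;\lambda)|\le K|k|\,|\vartheta-\vartheta_0|.$$
If $\Gamma a=0$, the moment argument of Section A-6 and continuity in $\lambda$ give $\dot P_{a\cdot g}=0$ on $\Lambda$. Lemma 4.1 and (P1) then give $a=0$. So $\Gamma^*\Gamma$ is nonsingular.

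Next we check smoothness in $\lambda$. Let $I=\{i:k_i\ge1\}$, and let $F_I$ be the distribution function of $\mu_I$. Then
$$P_{C_\vartheta}(k;\lambda)=\mathrm E\,F_I(\lambda_I-Z),\qquad Z_i=S_{i,k_i}-X_{i,1}.$$
By (P2), the gradient of $F_I$ is bounded and jointly continuous in its argument and in $\vartheta$, away from the coordinate hyperplanes. The vector $\lambda_I-Z$ avoids these hyperplanes almost surely, and its law is weakly continuous in $(\lambda,\vartheta)$. Thus $\nabla_\lambda P_{C_\vartheta}(k;\lambda)$ exists and is jointly continuous.

Consequently $f_t(\theta,C_\vartheta)$ is differentiable in $\mathbb H$ at $(\theta_0,\vartheta_0)$, with difference quotients dominated by an integrable variable. Its expected derivative is $-(\Gamma_1,\Gamma)$. The term from differentiating the exponential weight has mean zero by (4).

Divide the Taylor remainder by the distance to $(\theta_0,\vartheta_0)$ and take the supremum of its norm over a ball of radius $\delta$. By dominated convergence, the expectation of this supremum tends to zero with $\delta$. The ergodic theorem and (A-10) therefore give, for any $\vartheta_n\to\vartheta_0$ in probability,
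$$R_n(C_{\vartheta_n})=Z_n-\Gamma(\vartheta_n-\vartheta_0)+o_P(n^{-1/2}+|\vartheta_n-\vartheta_0|),\qquad Z_n=\frac1n\sum_{t\le n}(h_t-\Gamma_1\xi_t).$$
The summands are square integrable martingale differences, so $Z_n=O_P(n^{-1/2})$.

We finish with the minimum distance argument of Pakes and Pollard (1989). Comparing the criterion at $\hat\vartheta$ and $\vartheta_0$ gives $\hat\vartheta-\vartheta_0=O_P(n^{-1/2})$. Now compare it at $\hat\vartheta$ and $\vartheta^*=\vartheta_0+(\Gamma^*\Gamma)^{-1}\Gamma^*Z_n$. By Pythagoras' theorem, $\|\Gamma(\hat\vartheta-\vartheta^*)\|_{\mathbb H}^2=o_P(n^{-1})$. The central limit theorem for stationary ergodic square integrable martingale differences gives the result. ∎

### A-8 Proof of Theorem 4.3

Let $m=\lceil\log n\rceil$, and let $\mathsf U_m$ be the Chebyshev polynomial of the second kind. Put
$$f(x)=\tfrac13\operatorname{sgn}\mathsf U_m(2mx-1)\,1\{0\le x\le1/m\}.$$
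By the classical Korkin–Zolotarev orthogonality relation, $f$ is orthogonal to all polynomials of degree less than $m$. It has $m$ sign changes, so $\sup_x|\int_0^xf|\ge1/\{6m(m+1)\}$.

Fix a continuous $g\ne0$ with compact support in $(0,d_2)$, such that $|g|\le1$ and $\int g(x)e^{-x}dx=0$. The density
$$\{e^{-x_1}+f(x_1)g(x_2)\}\,e^{-x_2-\dots-x_p}$$
defines a regular copula $C_n$. Its uniform distance on $V(d)$ from the independence copula $\Pi$ is at least a constant times $m^{-2}$. It suffices to show that the two sample laws have total variation distance tending to zero.

Condition on all waiting times in coordinates $2,\dots,p$. Their law is the same under $C_n$ and $\Pi$. Under $C_n$, the $X_{1,l}$ are then independent with densities $e^{-x}+g_lf(x)$, where $|g_l|\le1$.

Let $s\ge d_1$, and let $G_j$ be the Gamma$(j,1)$ distribution function, with $G_0=1_{[0,\infty)}$. The conditional probability of $\{S_{1,j}\le s\}$ differs from $G_j(s)$ by a sum of fewer than $2^j$ terms. Each is at most
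$$\Big|\int G_{j-r}(s-x_1-\dots-x_r)\prod_{i\le r}f(x_i)\,dx\Big|$$
in absolute value, for some $1\le r\le j$.

If $r\ge d_1m$, this is at most $m^{-d_1m}$. If $r<d_1m$, the argument of $G_{j-r}$ stays positive. The relation $G_i'=G_{i-1}-G_i$ bounds the $m$th derivative there by $2^m$. Taylor expansion in $x_1$ and orthogonality then give the bound $(2/m)^m$. For every fixed $K$ we conclude that, uniformly in $\lambda\ge d$,
$$\sum_{k:\,k_1\le K\log n}\big|\mathrm P_{C_n}\{N(\lambda)=k\}-\mathrm P_\Pi\{N(\lambda)=k\}\big|=o(n^{-1}).\tag{A-11}$$

Since $\rho(A+B)<1$, there are a positive vector $v$ and $\varrho<1$ with $v^T(A+B)\le\varrho v^T$. Under $\Pi$, the Poisson moment generating function gives, for small $\varepsilon>0$ and some $\varrho'<1$,
$$\mathrm E[e^{\varepsilon v\cdot\lambda_{t+1}}\mid\lambda_t]\le e^{\varepsilon v\cdot d}\,e^{\varrho'\varepsilon v\cdot\lambda_t}.$$
By Jensen's inequality, $\lambda_t$ has an exponential moment bounded uniformly in $t$, and hence so does $Y_{1,t}$. For large $K$, therefore, $\sum_{t\le n}\mathrm P_\Pi(Y_{1,t}>K\log n)\to0$.

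Together with (A-11), this shows that successive maximal couplings make the two samples equal with probability tending to one. The two-point testing bound proves the theorem. ∎
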